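# Identifiability of continuous input-output hidden Markov models with Gaussian transitions and non-injective emissions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hidden Markov models on $\mathbb R^d$ driven by an external signal through $X_t=F(X_{t-1})+BW_t+\varepsilon_t$, where the noise is Gaussian with unknown nondegenerate covariance. The drift $F$ is an unknown Lipschitz $C^1$ map. The emission kernel is unknown, may depend on the signal and need not be injective.

We determine all competing models of no larger dimension that have the same input-output law. The true model is assumed observable, with a drift whose Jacobian is invertible at one point. Both models have sub-Gaussian initial laws and satisfy the same one of two conditions: the signal moves every coordinate and can merge noiseless trajectories, or the drift is a bounded saturating perturbation of a stable, invertible, controllable linear map.

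The drift, the input matrix and the emission kernel are then identifiable up to an affine change of hidden coordinates. The noise covariance is identifiable if and only if there is no direction along which the drift is affine and the emission is constant. For an infinite-dimensional class of drifts, in any dimension, a scalar signal and any non-constant binary emission suffice. We deduce consistency of the maximum likelihood estimator over compact regular families of stable models, from one trajectory with a sufficiently rich signal.

**Keywords:** Hidden Markov model, State-space model, External signal, Identifiability, Stochastic realization, Consistency

## 1 Introduction

In an input-output hidden Markov model [Bengio and Frasconi, 1994], an observed signal $(W_t)$ acts on the transitions of a hidden chain $(X_t)$ and on the law of the observations $(Y_t)$. [David et al., 2024] prove that such models are identifiable when the state space is finite and, at every value of the signal, the transition matrix is invertible and the emission laws are linearly independent. Their proof freezes the signal, so its variations are not used as a source of information. They also point out how few guarantees are available for recurrent forecasting models, whose state is continuous. We show that the variations of the signal can identify a continuous state.

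Identifiability with finitely many states is well understood, see [Allman et al., 2009, Gassiat et al., 2016, Alexandrovich et al., 2016]. Nonparametric results for continuous states typically require observations as rich as the state. The arguments of [Hu and Shum, 2012] and, for regression with Berkson errors, of [Schennach, 2013] assume injective operators. In [Gassiat et al., 2020] the observation is the state plus an unknown noise. In [Khemakhem et al., 2020, Hälvä et al., 2021] it is an injective function of the state plus noise. [Chen et al., 2024] allow a non-injective mixing function, provided that the state is a deterministic function of a window of observations. None of these conditions holds when a continuous state emits one bit at a time.

Inputs have been used for identification in several settings. [Zhang and Xie, 2024] treat deterministic dynamics with an injective observation map. Linear Gaussian latent dynamics are studied in [Zhang et al., 2026], and inputs acting as interventions in [Tolle et al., 2026]. For noiseless systems, minimal realizations are unique without any injectivity assumption [Sussmann, 1977], see also [Albertini and Sontag, 1993]. Process noise changes the problem, since even in a minimal linear system its covariance need not be identifiable [Lindquist and Picci, 2015]. We know of no earlier uniqueness result that combines a nonparametric drift, unknown process noise and an emission kernel restricted only by observability.

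Our main result (Theorem 1) concerns additive signals and Gaussian process noise. Under the regularity, controllability, rank and observability assumptions H1-4 below, it shows that **the ambiguity known from linear systems is the only one**, apart from affine changes of coordinates. This ambiguity never affects the drift or the emission kernel. The signal may range over an arbitrarily small open set, and no genericity is assumed. We also give two nonparametric classes of drifts for which every non-constant emission kernel satisfies the assumptions. One of them allows a scalar signal.

The proof borrows the cross relation of blind channel identification [Xu et al., 1995] and the use of Hadamard's factorization theorem in [Gassiat et al., 2020]. These show that two equivalent models differ by a formal Gaussian convolution, whose covariance may be indefinite. The main new step is a rigidity statement (Proposition 1): such a convolution can be carried through the drift only in directions where the drift is affine.

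Section 2 states and proves the identifiability theorem, and Section 3 gives the consistency result. Section 4 contains examples and an extension to signals acting through an unknown nonlinear map. Section 5 lists the limitations. Technical proofs are in Appendix A.

**Notations.** We write $F'$ for a Jacobian, $\operatorname{ran}$ for a range, $F_\#\kappa$ for an image measure and $\delta_z$ for a Dirac mass. For a symmetric matrix $S$, $S=S_+-S_-$ is the spectral decomposition into positive and negative parts, and $g_S(\xi)=\exp(-\xi^\top S\xi/2)$. If $S\succeq0$, $\gamma_S$ is the centered Gaussian law with covariance $S$. For a finite signed measure $\kappa$, set
$$\hat\kappa(\xi)=\int e^{i\xi\cdot x}\kappa(dx),\qquad (\kappa\star h)(z)=\int h(z+x)\,\kappa(dx),$$
so that $\kappa'\star(\kappa\star h)=(\kappa*\kappa')\star h$.

We call $\kappa$ *sub-Gaussian* if $\int e^{c|x|^2}d|\kappa|<\infty$ for some $c>0$. Then $\hat\kappa$ is entire of order at most 2. This property is preserved by convolution and by Lipschitz images. We repeatedly use the following standard fact.

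**(G)** Let $h$ be measurable with at most exponential growth. If $S\succ0$, then $\gamma_S\star h$ is real analytic. If $S\succeq0$ and $\gamma_S\star h=0$ almost everywhere (a.e.), then $h=0$ a.e.

## 2 Identifiability of continuous HMMs with external signals

Let $\mathsf W\subset\mathbb R^p$ have nonempty interior and let $\mathsf Y$ be a Polish space. Given signal values $w_1,w_2,\dots$ in $\mathsf W$, the model $\vartheta=(d,F,B,\Sigma,\nu,\pi)$ is
$$X_t=M_{t-1}+Bw_t+\varepsilon_t,\qquad M_t=F(X_t),\qquad Y_t\sim\nu_{w_t,X_t},\qquad t\ge1. \tag{1}$$
Here $X_t\in\mathbb R^d$, the variables $M_0\sim\pi$ and $\varepsilon_t\sim\gamma_\Sigma$ are independent, and the $Y_t$ are independent given the hidden chain. For each $w$, $x\mapsto\nu_{w,x}$ is an arbitrary Markov kernel.

Two models are *equivalent* if they give the same law to $Y_{1:n}$ for all $n$ and all $w_{1:n}\in\mathsf W^n$. An *affine change of coordinates* replaces $(X_t,M_t)$ by $(TX_t+a,TM_t+a)$, with $T$ invertible. It yields an equivalent model and preserves the assumptions below.

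For a map $G:\mathbb R^d\to\mathbb R^d$ and a word $v=v_{1:n}$ with letters in $\mathbb R^d$, put $\Phi^G_v(m)=m_n$, where $m_0=m$ and $m_t=G(m_{t-1}+v_t)$. We call $G$ *synchronizable* if there are words $v^{(j)}$ and a constant $c$ such that, for every $m$, the sequence $|\Phi^G_{v^{(j)}}(m)-\Phi^G_{v^{(j)}}(0)|$ is bounded by $c(1+|m|)$ and tends to zero. Every contraction, in any norm, is synchronizable.

**H1** $F$ is $C^1$ and Lipschitz, $\Sigma\succ0$, and $\pi$ is sub-Gaussian.

**H2** One of the following holds.

a) $B$ has rank $d$ and $F$ is synchronizable.

b) $F(x)=Lx+\phi(x)$, where $\phi$ is bounded, $L$ is invertible with spectral radius less than 1, and $(B,LB,\dots,L^{d-1}B)$ has rank $d$. Moreover $\phi$ *saturates*: there is a polynomial $P$, vanishing identically neither on $\operatorname{ran}B$ nor on $\operatorname{ran}L^{-1}B$, such that whenever $P(e)\ne0$, the limit $\phi_\infty(e)=\lim_{\lambda\to+\infty}\phi(x+\lambda e)$ exists and does not depend on $x$.

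Case b) allows $p=1$. Any $\phi$ tending to zero at infinity saturates, with $P(e)=|e|^2$. So does $\phi(x)=A\tanh(Vx+b)$ if neither $VB$ nor $VL^{-1}B$ has a zero row, with $P(e)=\prod_i(Ve)_i$.

**H3** There is a point $x_*$ at which $J=F'(x_*)$ is invertible.

H2-b) implies H3. Indeed, $F$ is then onto by Brouwer's theorem, so it has a regular point by Sard's theorem.

A *forecast* is a function $\beta(x)=\mathbb P(Y_{2:n}\in A\mid X_1=x)$, for some $n\ge2$, some event $A$ and some $w_{2:n}\in\mathsf W^{n-1}$. Forecasts are bounded and continuous. A finite signed measure $\kappa$ is *invisible* if $\kappa\star\beta\equiv0$ for every forecast $\beta$.

**H4** No nonzero sub-Gaussian signed measure is invisible.

This is an observability condition in the spirit of [van Handel, 2009]. It holds if distinct sub-Gaussian initial laws can always be distinguished by the law of $(Y_t)_{t\ge2}$ under some signal sequence. Section 4 gives conditions on $F$ which imply it for every non-constant emission.

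Finally, define the linear subspace
$$\mathsf E=\{u\in\mathbb R^d:\ F'(x)u\text{ does not depend on }x,\text{ and }\nu_{w,\cdot+su}=\nu_{w,\cdot}\text{ a.e. for all }w\in\mathsf W,\ s\in\mathbb R\}.$$

**Theorem 1.** *Let $\vartheta$ satisfy H1-4. Let $\tilde\vartheta$ satisfy H1 and the same case of H2, with $\tilde d\le d$. The two models are equivalent if and only if $\tilde d=d$ and, after an affine change of coordinates in $\tilde\vartheta$,*
$$\tilde F=F,\qquad \tilde B=B,\qquad \tilde\nu_{w,\cdot}=\nu_{w,\cdot}\ \text{ a.e., for every }w\in\mathsf W,$$
*and there is a symmetric matrix $D$ with $\operatorname{ran}D\subset\mathsf E$ such that, with $C=JDJ^\top$,*
$$\tilde\Sigma=\Sigma+C-D,\qquad \hat\pi=g_C\,\hat{\tilde\pi}. \tag{2}$$
*In particular, if $\mathsf E=\{0\}$, all the parameters are identifiable up to an affine change of coordinates.*

The condition $\mathsf E=\{0\}$ is also necessary for identifying $\Sigma$. If $u\in\mathsf E\setminus\{0\}$, take $D=-\epsilon uu^\top$ with $\epsilon>0$ small, and $\tilde\pi=\pi*\gamma_{-C}$. Either case of H2 excludes $Ju=\pm u$, so $\tilde\Sigma\ne\Sigma$. For a linear system observed through $Y_t=HX_t+\text{noise}$, we have $\mathsf E=\ker H$, and (2) is the classical ambiguity.

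The proof uses three auxiliary results, proved in Appendix A. The first reduces case b) to case a) by sending the state through the saturated region.

**Lemma 1.** *Let $\vartheta,\tilde\vartheta$ satisfy H1 and H2-b), and let $k\ge2(d+\tilde d)$. There is $\mathbf w^\star\in(\mathbb R^p)^k$ with the following property in both models. If the hidden recursion starts at $M_0=m$ and receives the inputs $w_{1:k}+\lambda\mathbf w^\star$, then for every value of the noise, locally uniformly in $m$,*
$$X_k\xrightarrow[\lambda\to+\infty]{}L^{k-1}m+c+\sum_{j=1}^kL^{k-j}(Bw_j+\varepsilon_j).$$
*Here $c=\sum_{j=1}^{k-1}L^{k-1-j}\phi_\infty(e_j)$, with $e_0=0$ and $e_j=Le_{j-1}+B\mathbf w^\star_j$.*

In case b), define
$$K=L^{k-1},\quad \Gamma(m)=Km+c,\quad G=\Gamma\circ F,\quad B_k=(L^{k-1}B,\dots,B),\quad \Sigma_k=\sum_{j=0}^{k-1}L^j\Sigma(L^j)^\top,$$
with $k$ so large that $G$ and $\tilde G$ are contractions. In case a), put $k=1$, $\mathbf w^\star=0$, $K=I$, $\Gamma=\mathrm{id}$, $G=F$, $B_1=B$ and $\Sigma_1=\Sigma$. In both cases $B_k$ is onto and $G$ is synchronizable.

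Define laws indexed by words with letters in $\mathbb R^d$ by
$$\mu_\emptyset=\Gamma_\#\pi,\qquad \alpha_v=\mu_v*\gamma_{\Sigma_k},\qquad \mu_{(v,z)}=G_\#(\alpha_v*\delta_z).$$
They are all sub-Gaussian. The same objects are defined for $\tilde\vartheta$, and the next lemma applies to both models.

**Lemma 2.** *Let $h$ be continuous with at most exponential growth. If $\int h\,d\mu_v=0$ for every nonempty word $v$, then $h=0$ on $G(\mathbb R^d)$. In particular, the functions $\hat\mu_v$ have no common zero in $\mathbb C^d$.*

**Proposition 1.** *Let $G,\tilde G:\mathbb R^d\to\mathbb R^d$ be $C^1$ and Lipschitz, with $N=G'(x_*)$ invertible for some $x_*$. Let $D,Q$ be symmetric, and let $Z_\pm\sim\gamma_{D_\pm}$ and $U_\pm\sim\gamma_{Q_\pm}$ be independent. Assume that, for every $x$,*
$$G(x+Z_+)+U_-\quad\text{and}\quad\tilde G(x+Z_-)+U_+\quad\text{have the same law.} \tag{3}$$
*Then $\tilde G=G$, $Q=NDN^\top$, and $G(x+u)=G(x)+Nu$ for all $x$ and all $u\in\operatorname{ran}D$.*

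*Proof of Theorem 1.* Steps 1-4 assume that the models are equivalent, and Step 5 proves the converse.

*Step 1: aligning the signals.* Let $\beta,\tilde\beta$ be the forecasts of the same event under the same signals. Equivalence gives $\mathbb E\beta(X_t)=\mathbb E\tilde\beta(\tilde X_t)$ for all $w_{1:t}\in\mathsf W^t$. Since $X_t$ is a function of $M_0$ and $(Bw_s+\varepsilon_s)_{s\le t}$, both sides are analytic in $w_{1:t}$ by (G). The identity therefore holds on $(\mathbb R^p)^t$.

Apply it to $n+1$ blocks of the form $\mathbf w_j+\lambda\mathbf w^\star$ and let $\lambda\to\infty$. By Lemma 1 and dominated convergence,
$$(\alpha_{(B_k\mathbf w_1,\dots,B_k\mathbf w_n)}\star\beta)(B_k\mathbf w_{n+1})=(\tilde\alpha_{(\tilde B_k\mathbf w_1,\dots,\tilde B_k\mathbf w_n)}\star\tilde\beta)(\tilde B_k\mathbf w_{n+1}). \tag{4}$$

If $\tilde B_k\mathbf h=0$, then (4) with $n=0$ shows that $\alpha_\emptyset*\delta_{B_k\mathbf h}-\alpha_\emptyset$ is invisible. By H4 it vanishes, so $B_k\mathbf h=0$. Hence $B_k=T\tilde B_k$ for a surjective linear map $T$. Since $\tilde d\le d$, $T$ is invertible. After a change of coordinates we may assume $\tilde B_k=B_k$.

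*Step 2: the hidden laws differ by a Gaussian factor.* Call a pair $(\kappa,\tilde\kappa)$ of sub-Gaussian measures *matched* if
$$(\kappa*\gamma_{\Sigma_k})\star\beta=(\tilde\kappa*\gamma_{\tilde\Sigma_k})\star\tilde\beta$$
for all corresponding forecasts. By (4), every pair $(\mu_v,\tilde\mu_v)$ is matched. For two matched pairs,
$$(\kappa_1*\tilde\kappa_2*\gamma_{\Sigma_k+\tilde\Sigma_k})\star\beta=(\tilde\kappa_1*\tilde\kappa_2*\gamma_{2\tilde\Sigma_k})\star\tilde\beta=(\kappa_2*\tilde\kappa_1*\gamma_{\Sigma_k+\tilde\Sigma_k})\star\beta .$$
By H4, $\hat\kappa_1\hat{\tilde\kappa}_2=\hat\kappa_2\hat{\tilde\kappa}_1$ on $\mathbb C^d$.

By Lemma 2, the open sets $\{\hat{\tilde\mu}_v\ne0\}$ cover $\mathbb C^d$. The ratios $\hat\mu_v/\hat{\tilde\mu}_v$ thus define a single entire function $r$, and $\hat\kappa=r\hat{\tilde\kappa}$ for every matched pair. By Lemma 2 again, $r$ has no zero.

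On each complex line through 0, $\hat\mu_\emptyset$ and $\hat{\tilde\mu}_\emptyset$ therefore have the same zeros with the same multiplicities. They have order at most 2 and equal 1 at 0. By Hadamard's factorization theorem [Stein and Shakarchi, 2003, Chapter 5, Theorem 5.1], the ratio of two such functions is the exponential of a polynomial of degree at most 2. Thus the entire function $\log r$ has no homogeneous term of degree 3 or more.

Since $r(-\xi)=\overline{r(\xi)}$ for real $\xi$, we get $r(\xi)=e^{ia\cdot\xi}g_Q(\xi)$, with $a$ real and $Q$ real symmetric. Translating the coordinates of $\tilde\vartheta$ by $a$, we may assume that
$$\hat\kappa=g_Q\,\hat{\tilde\kappa}\quad\text{for every matched pair.} \tag{5}$$
Set $D=Q+\Sigma_k-\tilde\Sigma_k$ and $\mathsf R=\operatorname{ran}D$. Then, for all $v$,
$$\mu_v*\gamma_{Q_-}=\tilde\mu_v*\gamma_{Q_+},\qquad \alpha_v*\gamma_{D_-}=\tilde\alpha_v*\gamma_{D_+}. \tag{6}$$

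*Step 3: the dynamics.* For $\psi$ bounded and continuous, let $h=(\gamma_{Q_-}\star\psi)\circ G$ and $\tilde h=(\gamma_{Q_+}\star\psi)\circ\tilde G$. The first identity of (6), applied to the words $(v,z)$, gives $\alpha_v\star h=\tilde\alpha_v\star\tilde h$. Apply $\gamma_{D_+}\star$ and use the second identity. This gives $\alpha_v\star\Delta=0$ for all $v$, where $\Delta=\gamma_{D_+}\star h-\gamma_{D_-}\star\tilde h$.

For each $z$, Lemma 2 applies to $(\gamma_{\Sigma_k}\star\Delta)(z+\cdot)$ and shows that $\gamma_{\Sigma_k}\star\Delta$ vanishes at $z+G(0)$. Hence $\Delta=0$ by (G) and continuity, which is (3). Since $G'(x_*)=KJ$, Proposition 1 yields, with $C=JDJ^\top$,
$$\tilde G=G,\qquad Q=KCK^\top,\qquad F(x+u)=F(x)+Ju\quad(u\in\mathsf R). \tag{7}$$
In case a), this gives $\tilde F=F$ and $\tilde\Sigma=\Sigma+C-D$.

In case b), $\tilde B_k=B_k$ means $\tilde L^j\tilde B=L^jB$ for $j<k$. So $\tilde B=B$, and $\tilde L=L$ by the rank condition. Then $\tilde G=G$ forces $\tilde\phi=\phi+b$ for a constant $b$. The formula for $c$ gives $0=\tilde G-G=\sum_{j<k}L^jb$. Since $L$ is stable, $b=0$. Thus $\tilde F=F$ and $\tilde\Gamma=\Gamma$.

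As $\phi$ is bounded, $J=L$ on $\mathsf R$, and so
$$\sum_{j<k}L^j(\tilde\Sigma-\Sigma)(L^j)^\top=L^kD(L^k)^\top-D=\sum_{j<k}L^j(C-D)(L^j)^\top .$$
The map $S\mapsto\sum_{j<k}L^jS(L^j)^\top$ is injective, because its eigenvalues have the form $\sum_{j<k}z^j$ with $|z|<1$. Hence $\tilde\Sigma=\Sigma+C-D$ again.

In both cases, put $\pi_v=(\Gamma^{-1})_\#\mu_v$. By (5) and (7), $\hat\pi_v=g_C\hat{\tilde\pi}_v$. The empty word gives the second part of (2).

*Step 4: the emission.* Fix $w\in\mathsf W$ and a Borel set $A\subset\mathsf Y$. Let $f(x)=\nu_{w,x}(A)$ and
$$\kappa_v=F_\#\big(f\cdot(\pi_v*\gamma_\Sigma*\delta_{Bw})\big).$$
The pair $(\Gamma_\#\kappa_v,\Gamma_\#\tilde\kappa_v)$ is matched. To see this, repeat Step 1 for $\mathbb E[f(X_{nk+1})\beta(X_{nk+k+1})]$, keeping $w_{nk+1}=w$ fixed and continuing analytically in the other signals. The limit in $\lambda$ is justified because the law of $X_{nk+1}$ converges in total variation, while $\mathbb E[\beta(X_{nk+k+1})\mid X_{nk+1}=x]$ converges boundedly.

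Therefore $\hat\kappa_v=g_C\hat{\tilde\kappa}_v$. For $\eta\in\mathbb R^d$, put $f_\eta=fe^{i\eta\cdot F}$ and $\tilde f_\eta=g_C(\eta)\tilde fe^{i\eta\cdot F}$. We have shown that
$$(\pi_v*\gamma_\Sigma)\star f_\eta=(\tilde\pi_v*\gamma_{\tilde\Sigma})\star\tilde f_\eta\quad\text{at the point }Bw.$$
Adding $u\in\mathsf R$ to the last letter of a nonempty word $v$ translates $\pi_v$ and $\tilde\pi_v$ by $Ju$. The identity thus holds on $Bw+J\mathsf R$, which contains $Bw+\operatorname{ran}C_+$.

Apply $\gamma_{C_+}\star$ at $Bw$ and use $\tilde\pi_v*\gamma_{C_+}=\pi_v*\gamma_{C_-}$:
$$\big(\pi_v\star[\gamma_{\Sigma+C_+}\star f_\eta-\gamma_{\tilde\Sigma+C_-}\star\tilde f_\eta]\big)(Bw)=0 .$$
By Lemma 2, the bracket vanishes on $Bw+F(\mathbb R^d)$. This set has nonempty interior by H3, so the bracket vanishes everywhere by analyticity.

Apply $\gamma_{D_+}\star$ and note that $\tilde\Sigma+C_-+D_+=\Sigma+C_++D_-$. By (G), $\gamma_{D_+}\star f_\eta=\gamma_{D_-}\star\tilde f_\eta$ a.e. Dividing by $e^{i\eta\cdot F(x)}$ and using (7), we obtain for a.e. $x$
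$$\mathbb E\big[f(x+Z_+)e^{i\eta\cdot JZ_+}\big]=g_C(\eta)\,\mathbb E\big[\tilde f(x+Z_-)e^{i\eta\cdot JZ_-}\big]. \tag{8}$$

Let $\bar f$ be the common value of the two sides at $\eta=0$. View (8) as an identity between distributions in $x$ and differentiate it at $\eta=0$. Gaussian integration by parts gives $JD_+\nabla\bar f=JD_-\nabla\bar f$, that is, $D\nabla\bar f=0$.

So $\bar f$ is invariant under translations by $\mathsf R$. Consequently $\gamma_{D_+}\star(f-\bar f)=0=\gamma_{D_-}\star(\tilde f-\bar f)$, and $f=\bar f=\tilde f$ a.e. Letting $A$ range over a countable generating algebra, we get $\tilde\nu_{w,\cdot}=\nu_{w,\cdot}$ a.e. and $\mathsf R\subset\mathsf E$.

*Step 5: the converse.* Assume the conditions of the theorem, and let $\kappa,\tilde\kappa$ be finite measures with $\hat\kappa=g_C\hat{\tilde\kappa}$. With $f$ as above, put $\alpha=\kappa*\gamma_\Sigma*\delta_{Bw}$ and $\kappa'=F_\#(f\alpha)$, and define $\tilde\alpha,\tilde\kappa'$ likewise. By (2), $\alpha*\gamma_{D_-}=\tilde\alpha*\gamma_{D_+}$.

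Translation by $u\in\mathsf E$ multiplies $fe^{i\eta\cdot F}$ by $e^{i\eta\cdot Ju}$ a.e. Integrating this function against the last identity gives $g_{JD_-J^\top}\hat\kappa'=g_{JD_+J^\top}\hat{\tilde\kappa}'$, that is, $\hat\kappa'=g_C\hat{\tilde\kappa}'$. Iterate from $(\pi,\tilde\pi)$ along $(w_1,A_1),\dots,(w_n,A_n)$. The two resulting measures have equal total masses, and these masses are the two probabilities of $\{Y_1\in A_1,\dots,Y_n\in A_n\}$. □

## 3 Consistency

Let $\mathsf W$ be bounded and open, and let a compact metric space $\Theta$ index parameters $(F_\theta,B_\theta,\Sigma_\theta,\nu^\theta)$ of a common dimension $d$. The signal $(w_t)_{t\ge1}$ is a fixed sequence.

**H5** For every $j$ and every nonempty open $O\subset\mathsf W^j$, the set $\{t:w_{t+1:t+j}\in O\}$ has positive lower density.

This holds for almost every path of a stationary ergodic signal whose finite-dimensional laws have full support.

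**H6** All the models satisfy H1 and the same case of H2. For each $\theta$ there are a norm and constants $a<1$ and $c$ such that $\|F_\theta(x)\|\le a\|x\|+c$ for all $x$.

**H7** The maps $\theta\mapsto B_\theta,\Sigma_\theta$ are continuous. Each $\nu^\theta_{w,x}$ has a positive density $f^\theta_{w,x}$ with respect to a fixed $\sigma$-finite measure $\varrho$, jointly measurable and continuous in $w$. For all $\theta$ and $\eta>0$, there are a neighbourhood $U$ of $\theta$ and a measurable $\bar f$ such that, for all $\theta'\in U$, $w$ and $x$,
$$|F_{\theta'}(x)-F_\theta(x)|\le\eta(1+|x|),\qquad f^{\theta'}_{w,x}\le\bar f_{w,x},\qquad \int\frac{\bar f_{w,x}^{\,2}}{f^\theta_{w,x}}\,d\varrho\le e^{\eta(1+|x|^2)} .$$

Let $p_n^\theta$ be the likelihood of $Y_{1:n}$ given $w_{1:n}$, computed with $M_0=0$.

**Theorem 2.** *Assume H5-7. Let the data be generated, from any initial law, by some $\theta^*\in\Theta$ which satisfies H3, H4 and $\mathsf E=\{0\}$. Let $\Theta^*$ be the set of $\theta$ whose parameters agree with those of $\theta^*$ after an affine change of coordinates. If $p_n^{\hat\theta_n}\ge p_n^{\theta^*}$ for all $n$, in particular if $\hat\theta_n$ maximizes the likelihood, then $\operatorname{dist}(\hat\theta_n,\Theta^*)\to0$ almost surely.*

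*Proof.* See Appendix A.3. As in [Douc et al., 2011], the argument rests on tests with exponentially small errors. □

## 4 Examples

Call the emission *non-constant* if $x\mapsto\nu_{w,x}(A)$ is not a.e. constant for some $w$ and $A$. For a bounded function $h$, let $\operatorname{sp}h$ be the support of its distributional Fourier transform, normalized so that $\operatorname{sp}e^{i\xi\cdot x}=\{\xi\}$. Let $\Lambda$ be the set of $\xi\in\mathbb R^d$ at which $\hat\kappa$ vanishes for every invisible sub-Gaussian $\kappa$. These transforms are entire, so H4 holds as soon as $\Lambda$ has positive Lebesgue measure.

**Lemma 3.** *Assume H1-3 and a non-constant emission. Then $\Lambda$ contains a nonzero point, and $\xi\in\Lambda$ implies $\operatorname{sp}e^{i\xi\cdot KF}\subset\Lambda$. Here $K=I$ in case a), and $K=L^{k-1}$, for any large $k$, in case b).*

*Proof.* If $\kappa\star h=0$, taking Fourier transforms shows that $\hat\kappa=0$ on $\operatorname{sp}h$. So $\Lambda$ contains the spectrum of every forecast. For a non-constant $f=\nu_{w,\cdot}(A)$, the forecast $(\gamma_\Sigma\star f)(F(\cdot)+Bw)$ is non-constant by (G) and H3. Being bounded, it has a nonzero point in its spectrum.

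Let $\kappa$ be invisible. If $\beta$ is a forecast, so is $x\mapsto\mathbb E[\beta(X_{k+1})\mid X_1=x]$. Continue analytically in $w_{2:k+1}$ and use Lemma 1, as in Step 1. This shows that $G_\#(\kappa*\delta_z)*\gamma_{\Sigma_k}$ is invisible for every $z$. Its transform vanishes at $\xi\in\Lambda$, which means that $\kappa\star e^{i\xi\cdot G}=0$. □

### 4.1 Localized nonlinearities

**Corollary 1.** *Assume H1, with $F(x)=Lx+\phi(x)$ and $(L,B)$ as in H2-b). Suppose that $\phi$ is square integrable and that its values lie in no proper $L$-invariant subspace. Then, for every non-constant emission, H2-b), H3 and H4 hold and $\mathsf E=\{0\}$.*

*Proof.* Being Lipschitz and square integrable, $\phi$ tends to zero at infinity. This gives H2-b) and H3. If $F'(x)u$ were constant for some $u\ne0$, then $\phi$ would be constant along $u$, hence zero. So $\mathsf E=\{0\}$.

Take $\xi\in\Lambda\setminus\{0\}$. Since $L$ is invertible, the vectors $L^j\phi(x)$ with $j\ge j_0$ span $\mathbb R^d$ for any $j_0$. So $\xi\cdot K\phi\not\equiv0$ for some large $k$. Then $e^{i\xi\cdot KF(x)}-e^{i\xi\cdot KLx}$ is a nonzero square integrable function, and its spectrum has positive measure. By Lemma 3, so does $\Lambda$. □

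For instance, let $L$ be diagonal with distinct entries in $(0,1)$, let $B=(1,\dots,1)^\top$, and let no coordinate of $\phi$ vanish identically. A scalar signal in any open interval and the single bit $Y_t=\mathbb 1\{X_t^{(1)}>0\}$ then determine the whole $d$-dimensional model, among the competitors allowed by Theorem 1.

### 4.2 Generic contractions

Fix $0<a<1$. Let $\mathcal C_a$ be the set of $C^1$ maps with $\sup\|F'\|\le a$, with the completely metrizable topology of locally uniform $C^1$ convergence.

**Corollary 2.** *There is a dense $G_\delta$ set of $F\in\mathcal C_a$ with the following property. Under H1, for every $B$ of rank $d$ and every non-constant emission, H2-a), H3 and H4 hold and $\mathsf E=\{0\}$.*

*Proof.* It suffices that $F'(0)$ be invertible and that $\operatorname{sp}e^{i\xi\cdot F}=\mathbb R^d$ for all $\xi\ne0$. Lemma 3 then gives H4. A nonzero $u\in\mathsf E$ would confine these spectra to hyperplanes, so $\mathsf E=\{0\}$.

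For a compact set $\mathsf K\not\ni0$ and an open ball $O$, the set of $F$ such that $\operatorname{sp}e^{i\xi\cdot F}$ misses $O$ for some $\xi\in\mathsf K$ is closed. So the required property defines a $G_\delta$ set.

For density, first replace $F$ by $(1-\epsilon)F+\epsilon a\,\mathrm{id}$ to make $F'(0)$ invertible. Then precompose with a 1-Lipschitz $C^1$ radial map which is the identity on a large ball and vanishes near infinity. Now $e^{i\xi\cdot F}$ is a constant plus a nonzero compactly supported function, so its spectrum is $\mathbb R^d$. □

### 4.3 Nonlinear action of the signal

Let $\mathsf W$ now be any measurable space. Replace $Bw$ in (1) by $b(w)$, where $b:\mathsf W\to\mathbb R^d$ is an unknown measurable surjection with a measurable right inverse. A constant can be moved from $b$ to $F$ and $M_0$ without changing $(X_t)$, and we allow this normalization.

**Theorem 3.** *Let two such models satisfy H1 and H3, with synchronizable drifts and $\tilde d\le d$. Assume that no nonzero finite signed measure integrates every forecast of $\vartheta$ to zero. Then the conclusion of Theorem 1 holds, with $\tilde b=b$ in place of $\tilde B=B$.*

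The proof is in Appendix A.4.

The last assumption holds for every non-constant emission if $F$ is injective and $\operatorname{sp}e^{i\xi\cdot F}=\mathbb R^d$ for all $\xi\ne0$. Indeed, for any finite signed $\kappa$ and bounded $h$, $\kappa\star h=0$ implies $\hat\kappa=0$ on $\operatorname{sp}h$ [Rudin, 1991, Theorem 9.3, applied to $\kappa*\gamma_I$]. The proof of Lemma 3, with surjectivity in place of analytic continuation, then shows that no nonzero finite signed measure is invisible. If $\kappa$ annihilates all forecasts, then $F_\#\kappa*\gamma_\Sigma$ is invisible. So $F_\#\kappa=0$, and $\kappa=0$ by injectivity.

## 5 Conclusion

Under H1-4, an external signal can replace the injectivity assumptions usually placed on the emission of a continuous hidden Markov model. Up to affine coordinates, the drift and the emission kernel are always determined, and (2) describes exactly what is not.

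The transition noise must be Gaussian and independent of the state, and the drift must be $C^1$. When the signal has fewer dimensions than the state, we need the behaviour at infinity in H2-b), and we do not know whether a general nonlinear controllability condition would suffice. The proofs use analytic continuation and give no rate of convergence.

## A Additional proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal Z$ be the linear space of words $\mathbf w^\star\in(\mathbb R^p)^k$ for which $e_k=0$ and $\tilde e_k=0$. Let $\sum_{i=0}^n\chi_iz^i$ be the product of the characteristic polynomials of $L$ and $\tilde L$. Thus $n=d+\tilde d$, $\chi_n=1$ and $\chi_0\ne0$.

For $h\in\mathbb R^p$, the word $(\chi_nh,\dots,\chi_0h)$, padded with zeros on either side, belongs to $\mathcal Z$ by the Cayley–Hamilton theorem. The linear state after its first letter is $Bh$, and the state before its last letter is $-\chi_0L^{-1}Bh$. As $k\ge2n$, each $j\in\{1,\dots,k-1\}$ can be made one of these two times.

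Hence none of the polynomials $\mathbf w^\star\mapsto P(e_j)$ and $\mathbf w^\star\mapsto\tilde P(\tilde e_j)$, for $1\le j<k$, vanishes identically on $\mathcal Z$. Choose $\mathbf w^\star\in\mathcal Z$ at which all of them are nonzero.

Since $\phi$ is Lipschitz, $\phi(x+\lambda e_j)\to\phi_\infty(e_j)$ locally uniformly in $x$. We have $X_1-\lambda e_1=m+Bw_1+\varepsilon_1$ and
$$X_{j+1}-\lambda e_{j+1}=L(X_j-\lambda e_j)+\phi(X_j)+Bw_{j+1}+\varepsilon_{j+1}.$$
By induction, $X_j-\lambda e_j$ converges and $\phi(X_j)\to\phi_\infty(e_j)$ for $j<k$. The claim follows from $e_k=0$. □

*Proof of Lemma 2.* For words of a fixed length, $H(v)=\int h(\Phi^G_v(m))\,\mu_\emptyset(dm)$ is continuous with at most exponential growth. The integral $\int h\,d\mu_v$ is the convolution of $H$ with a nondegenerate Gaussian law. So $H\equiv0$ by (G).

Given $x$, append the letter $x-\Phi^G_{v^{(j)}}(0)$ to the synchronizing word $v^{(j)}$. This gives
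$$\int h\Big(G\big(x+\Phi^G_{v^{(j)}}(m)-\Phi^G_{v^{(j)}}(0)\big)\Big)\mu_\emptyset(dm)=0 .$$
Dominated convergence yields $h(G(x))=0$. For the last statement, take $h(y)=e^{i\zeta\cdot y}$ with $\zeta\in\mathbb C^d$. □

### A.2 Proof of Proposition 1

*Step 1: two matrix inequalities.* We claim that, for all $x$,
$$\tilde G'(x)D\tilde G'(x)^\top\preceq Q\preceq G'(x)DG'(x)^\top. \tag{9}$$
The idea is the classical one that a measure carried by a submanifold is singular in the conormal directions [Hörmander, 1990, Chapter 8].

Let $\Omega$ be the image of Lebesgue measure under $x\mapsto(x,G(x))$, and define $\tilde\Omega$ likewise. With $S=\operatorname{diag}(D,-Q)$, integrating (3) over $x$ gives
$$\Omega*\gamma_{S_+}=\tilde\Omega*\gamma_{S_-}. \tag{10}$$

Suppose that the second inequality in (9) fails at $x$. Then $\zeta_0^\top S\zeta_0<0$ for some $\zeta_0=(-G'(x)^\top\eta_0,\eta_0)$. Take a smooth compactly supported $\chi\ge0$ with $\chi(\zeta_0)>0$ and $\zeta^\top S\zeta\le-2c<0$ on its support.

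Put $z_0=(x,G(x))$. Test (10) against the Schwartz function $z\mapsto\int e^{i\lambda\zeta\cdot(z-z_0)}g_{S_+}(\lambda\zeta)^{-1}\chi(\zeta)\,d\zeta$ to get
$$\int\hat\chi(\lambda(z-z_0))\,\Omega(dz)=\int\!\!\int e^{i\lambda\zeta\cdot(z-z_0)}e^{\lambda^2\zeta^\top S\zeta/2}\chi(\zeta)\,d\zeta\;\tilde\Omega(dz).$$

By integration by parts, the inner integral on the right is bounded by a polynomial in $\lambda$ times $e^{-c\lambda^2}(1+|z-z_0|)^{-d-1}$, for $\lambda\ge1$. So the right side is $o(\lambda^{-d})$. The left side, multiplied by $\lambda^d$, equals
$$\int\hat\chi\big(u,\lambda[G(x+u/\lambda)-G(x)]\big)\,du\ \longrightarrow\ \int\hat\chi(u,G'(x)u)\,du=(2\pi)^d\!\int\chi(-G'(x)^\top\eta,\eta)\,d\eta>0 .$$
This is a contradiction. Exchanging the two maps, and replacing $S$ by $-S$, proves the first inequality.

*Step 2: a global change of variables.* By the second inequality at $x_*$, $Q$ has at least as many negative eigenvalues as $D$. By the first, it has at most as many.

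Make separate linear changes of variables in the source and the target, so that $D_\pm$ and $Q_\pm$ become coordinate projections. Write accordingly $x=(x_+,x_-,x_0)$ and $G=(G_+,G_-,G_0)$. Then $x_-$ and $G_-$ have the same dimension.

If $D=0$, the proposition is immediate from (3). Otherwise, fix $x_0$ and regard $G,\tilde G$ as functions of $u=(x_+,x_-)\in\mathbb R^\ell$. Set
$$\sigma(u)=(x_+,G_-(u))\in\mathbb R^\ell,\qquad \tau(u)=(x_-,G_+(u)),$$
and define $\tilde\sigma,\tilde\tau$ likewise. Blocks of dimension zero are omitted.

Evaluating the first inequality in (9) at vectors $(0,\eta,0)$ gives $|(\partial\tilde G_-/\partial x_-)^\top\eta|\ge|\eta|$. A $C^1$ self-map of a Euclidean space whose Jacobian has a uniformly bounded inverse is a diffeomorphism [Hadamard, 1906]. Applying this for each $x_+$ shows that $\tilde\sigma$ is a diffeomorphism of $\mathbb R^\ell$.

Define the continuous functions
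$$a=|\det(\tilde\sigma^{-1})'|>0,\qquad \rho=\tilde\tau\circ\tilde\sigma^{-1},\qquad \omega=\tilde G_0\circ\tilde\sigma^{-1}.$$
Let $\varphi$ denote standard Gaussian densities. Integrating (3) over $u$ gives, for all measurable $\psi\ge0$,
$$\iint\psi(s,\tau(u),G_0(u))\,\varphi(s-\sigma(u))\,ds\,du=\iint\psi(\tilde\sigma(u),t,\tilde G_0(u))\,\varphi(t-\tilde\tau(u))\,dt\,du .$$
Substitute $s=\tilde\sigma(u)$ on the right. For every bounded measurable $\chi\ge0$ and a.e. $s$,
$$\int\chi(\tau(u),G_0(u))\,\varphi(s-\sigma(u))\,du=a(s)\int\chi(t,\omega(s))\,\varphi(t-\rho(s))\,dt. \tag{11}$$

*Step 3: positivity forces linearity.* First let $\chi$ be the indicator that its second argument lies in an open set $O$. The left side of (11) is either identically zero or everywhere positive. So $\omega^{-1}(O)$ has zero or full measure. Since $\omega$ is continuous, it is constant.

Next let $\chi$ be a continuous compactly supported probability density in its first argument. The right side of (11) is then positive and continuous. The left side times $e^{|s|^2/2}$ is the Laplace transform of a positive measure, hence log-convex. It is finite a.e., so it is finite and continuous everywhere, and (11) holds for all $s$.

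Let $\chi$ concentrate at a point $t$. It follows that
$$s\longmapsto \tfrac12|s|^2+\log a(s)-\tfrac12|\rho(s)|^2+t\cdot\rho(s)$$
is convex for every $t$. Replace $t$ by $\pm\lambda t$, divide by $\lambda$ and let $\lambda\to\infty$. Both $\pm t\cdot\rho$ are convex, so $\rho$ is affine.

Up to a permutation of coordinates, the graph of $u\mapsto(\tilde G_+(u),\tilde G_-(u))$ is the graph of $\rho$. Since $\tilde G_0$ is constant, $\tilde G$ is affine in $u$.

*Step 4: conclusion.* Taking means in (3) now gives $\mathbb EG(x+Z_+)=\tilde G(x)=\mathbb E\tilde G(x+Z_+)$. So $G=\tilde G$ by (G). The slope of $G$ in $u$ cannot depend on $x_0$, because $G$ is Lipschitz, so it is given by $N$. Comparing covariances in (3) gives $ND_+N^\top+Q_-=ND_-N^\top+Q_+$. □

### A.3 Proof of Theorem 2

The law of $(X_t,Y_t)_{t\ge1}$ under any initial law is absolutely continuous with respect to its law under $M_0=0$. So we may assume $M_0=0$. For each parameter, H6 and the boundedness of $\mathsf W$ give constants $a<1$ and $c$ with
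$$|X_t|+|M_t|\le c\sum_{j=0}^{t-1}a^j(1+|\varepsilon_{t-j}|). \tag{12}$$
Fix $\theta\notin\Theta^*$. By compactness, it suffices to find a neighbourhood $U$ of $\theta$ which, almost surely, contains $\hat\theta_n$ only finitely often.

*A distinguishing event.* Fix $w^0\in\mathsf W$. Under the constant signal $w^0$, the hidden chain has a positive continuous transition density and satisfies a geometric drift condition. Such a chain converges in total variation to its stationary law, uniformly over bounded sets of starting points [Meyn and Tweedie, 2009, Theorem 15.0.1].

Let $\pi_\theta$ be the limiting law of $M_t$. It is sub-Gaussian by (12). By Theorem 1, the models $(\theta^*,\pi_{\theta^*})$ and $(\theta,\pi_\theta)$ are not equivalent. So there are a word $w'_{1:j}$, an event $A\subset\mathsf Y^j$ and numbers $q$ and $\epsilon>0$ such that $A$ has probability at least $q+3\epsilon$ in the first model and at most $q-3\epsilon$ in the second.

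*An exponential test.* For a finite set of times $\mathcal T$, (12) bounds $\sum_{t\in\mathcal T}|M_t|$ by $\sum_sc_s(1+|\varepsilon_s|)$, with $0\le c_s\le c'$ and $\sum_sc_s\le c'|\mathcal T|$. By independence and Jensen's inequality, $\mathbb E\exp\sum_{t\in\mathcal T}|M_t|\le e^{c''|\mathcal T|}$, where $c''$ does not depend on $\mathcal T$ and serves for both parameters. Put $R=(c''+1)/\epsilon$. The probability that $|M_t|>R$ at more than $\epsilon|\mathcal T|$ times of $\mathcal T$ is then at most $e^{-|\mathcal T|}$.

By Scheffé's lemma, probabilities of finite observation windows are jointly continuous in the starting point and the signals. We can therefore choose $\ell$, and then a neighbourhood $O$ of $(w^0,\dots,w^0,w'_{1:j})\in\mathsf W^{\ell+j}$, with the following property. If $|M_t|\le R$ and $w_{t+1:t+\ell+j}\in O$, the conditional probability of $\{Y_{t+\ell+1:t+\ell+j}\in A\}$ given $(X_{1:t},Y_{1:t})$ is at least $q+2\epsilon$ under $\theta^*$ and at most $q-2\epsilon$ under $\theta$.

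By H5, for large $n$ there are at least $c_1n$ disjoint windows in $\{1,\dots,n\}$ on which the signal lies in $O$. Let $A_n$ be the event that $A$ occurs at the end of more than a fraction $q$ of them. The preceding bound and the Azuma–Hoeffding inequality give $c_2>0$ such that, for large $n$,
$$\mathbb P_{\theta^*}(A_n^c)+\mathbb P_\theta(A_n)\le e^{-c_2n}.$$

*An envelope for the likelihood.* Given $\eta>0$, use H7 to choose $U$ and $\bar f$, with $U$ so small that the ratio of the transition densities under $\theta'\in U$ and $\theta$ at time $t$ is at most $\exp(\eta(1+|X_{t-1}|^2+|\varepsilon_t|^2))$. Here $\varepsilon_t$ is the innovation under $\theta$, and $X_0=0$. Set
$$R_n=\prod_{t=1}^ne^{\eta(1+|X_{t-1}|^2+|\varepsilon_t|^2)}\frac{\bar f_{w_t,X_t}(Y_t)}{f^\theta_{w_t,X_t}(Y_t)},\qquad \bar p_n=p_n^\theta\,\mathbb E_\theta[R_n\mid Y_{1:n}].$$
Then $p_n^{\theta'}\le\bar p_n$ for all $\theta'\in U$.

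By H7 and (12), $\mathbb E_\theta R_n^2\le\mathbb E\exp(c_3\eta\sum_{t\le n}(1+|\varepsilon_t|^2))$, with $c_3$ independent of $\eta$. For small $\eta$ this is at most $e^{c_2n/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_{\theta^*}(A_n,\ \bar p_n\ge p_n^{\theta^*})\le\int_{A_n}\bar p_n\,d\varrho^{\otimes n}=\mathbb E_\theta[\mathbb 1_{A_n}R_n]\le e^{-c_2n/4}.$$
By the Borel–Cantelli lemma, almost surely $\bar p_n<p_n^{\theta^*}$ for all large $n$, and then $\hat\theta_n\notin U$. □

### A.4 Proof of Theorem 3

Assume that the models are equivalent. For a word $\mathbf w$ of $n$ signals, let $\mu_{\mathbf w}$ be the law of $M_n$, and let $\alpha_{\mathbf w}=\mu_{\mathbf w}*\gamma_\Sigma$. For all corresponding forecasts and all $w$,
$$(\alpha_{\mathbf w}\star\beta)(b(w))=(\tilde\alpha_{\mathbf w}\star\tilde\beta)(\tilde b(w)). \tag{13}$$
Let $\Psi$ be $b$ composed with a measurable right inverse of $\tilde b$. Then $(\alpha_{\mathbf w}\star\beta)\circ\Psi=\tilde\alpha_{\mathbf w}\star\tilde\beta$.

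Apply $\tilde\mu_{\mathbf w'}\star$ to this identity. The right side becomes symmetric in $(\mathbf w,\mathbf w')$. Since forecasts separate finite measures, $\alpha_{\mathbf w}*\Psi_\#(\tilde\mu_{\mathbf w'}*\delta_z)$ is symmetric too, for every $z$. Taking Fourier transforms, with $\mathbf w'$ empty, gives
$$\hat\pi(\xi)\ \tilde\mu_{\mathbf w}\star e^{i\xi\cdot\Psi}=\hat\mu_{\mathbf w}(\xi)\ \tilde\pi\star e^{i\xi\cdot\Psi}.$$

Fix $\xi$ so small that $\hat\pi(\xi)\ne0$, and let $h=\gamma_I\star e^{i\xi\cdot\Psi}$. Since $\tilde b$ is onto, all the functions $\tilde\mu_v\star h$ are multiples of $h_0=\tilde\pi\star h$. By Lemma 2, any finite combination of point evaluations that annihilates $h_0$ also annihilates $h(\cdot+y)$, for every $y$ in the range of $\tilde F$. These translates are therefore multiples of $h_0$.

The range of $\tilde F$ has nonempty interior and $h\not\equiv0$. So all small translates of $h$, hence all translates, are multiples of $h$. Being bounded and continuous, $h$ is a multiple of a character. By (G), $e^{i\xi\cdot\Psi(z)}=c_\xi e^{i\tau_\xi\cdot z}$ a.e.

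Take for $\xi$ the $j$-th basis vector divided by $2^n$, with $n$ large. Squaring shows that $\tau_\xi=2^{-n}\tau$ for a fixed $\tau$. So $\exp(i2^{-n}(\Psi_j(z)-\tau\cdot z))$ is a.e. constant for all large $n$, and hence $\Psi_j(z)-\tau\cdot z$ is a.e. constant. Thus $\Psi(z)=Tz+b_0$ a.e.

By continuity, $(\alpha_\emptyset\star\beta)(Tz+b_0)=(\tilde\alpha_\emptyset\star\tilde\beta)(z)$ for all $z$. Comparing with (13), and using again that forecasts separate measures, we get $b=T\tilde b+b_0$ everywhere. As $b$ is onto and $\tilde d\le d$, $T$ is invertible. We may therefore assume $\tilde b=b$.

The pairs used in Steps 2 and 4 of the proof of Theorem 1 are now matched directly, because $b$ is onto. Steps 2-5 then apply with $k=1$ and with $b(w)$ in place of $Bw$. □
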